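# Near-Optimal Fold–Reflector Gauges for Quantized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the error of a quantized product $C=AB$ can be removed by a gauge $AB=(AT)(T^{-1}B)$ that is cheap to apply. After a final random rotation, the leading dither error is proportional to the *gauge energy* $\|AT\|_F^2\|T^{-1}B\|_F^2$. Its diagonal and dense minimizers are known. The first can be far from optimal, and the second costs order $K^2$ operations per vector, where $K$ is the inner dimension.

We give a polynomial-time algorithm for the intermediate problem, which chooses a diagonal fold and $r$ Householder reflectors jointly. For every input and every $t<r/2$, its gauge energy is at most
$$(1+\varepsilon)\Big(\frac{r+2t}{r-2t}\Big)^2$$
times that of the best gauge whose metric $TT^\top$ is positive diagonal plus rank $t$. The ratio does not depend on dimension, conditioning, or coherence, and it also holds with a block-diagonal base. Choosing the fold first can lose an unbounded factor.

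The certificate behind this result also bounds other fast transforms. On a randomly oriented pair, $r$ reflectors match every $s$-parameter polynomial family of gauges up to relative error $O(\sqrt{s\log K/(Kr)})$. This covers Kronecker factors, butterflies, and arbitrary linear circuits. For such pairs it determines the tradeoff between arithmetic cost and product error up to logarithmic factors.

The algorithm also works in the spectral norm. It therefore computes, for every positive definite matrix, a diagonal-plus-low-rank preconditioner whose condition number obeys the same ratio.

**Table 1: Core notation.**

| Symbol | Description |
|---|---|
| $A\in\mathbb R^{m\times K}$, $B\in\mathbb R^{K\times n}$ | Factors |
| $T$; $P=TT^\top$ | Gauge; its metric |
| $\mathcal E$, $\mathcal E_{\rm lead}$; $c$ | Expected squared error and its leading part; variance coefficient |
| $\Psi_p(P)$ | Gauge energy in the Schatten $p$-norm |
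| $\mathcal A$; $\Pi_{\mathcal A}$ | Base algebra; Frobenius-orthogonal projection onto it |
| $\mathcal P_t$; $\mathrm{OPT}_t$ | Metrics within rank $t$ of the base; their infimal energy |
| $\tau_t(X)$ | Frobenius distance from $X$ to the matrices of rank at most $t$ |
| $F(X)=(I+X)^{-1}$ | Resolvent test of a metric $X$ |

## 1 Introduction

Given $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$, we want an invertible $T$ for which the quantized versions of $AT$ and $T^{-1}B$ have an accurate product. Sao et al. (2026a) call $T$ a *contraction gauge*. They compute the best positive diagonal gauge, or *fold*, by a geometric program, and they analyze Householder reflectors and block rotations through upper bounds. Compositions of these families are left to be compared candidate by candidate, and a matching lower bound for the reflector budget is left open.

A sequel settles the dense case up to a logarithm: the optimal error is governed by the nuclear norm $\|AB\|_*$ (Sao et al., 2026b). However, when $A$ arrives at run time and $n\approx K$, applying a dense gauge costs as much as the product itself. Deployed gauges are therefore structured. This raises two questions. Which structure should a given arithmetic budget buy, and how can its best member be found?

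> **Summary of results.**
>
> | Competitor | Input | Conclusion |
> |---|---|---|
> | Diagonal or block-diagonal metric plus rank $t$ | Arbitrary | Matched within $1+\varepsilon$ by $O(t/\varepsilon)$ reflectors, in polynomial time (Theorem 4.1) |
> | Any $s$-parameter family | Randomly oriented, with arbitrary channel scales | Matched within $1+\varepsilon$ by $O(s\log K/(K\varepsilon^2))$ reflectors (Theorem 5.2) |
> | Diagonal-plus-rank-$t$ preconditioner | Any positive definite matrix | Condition number matched within $1+\varepsilon$ at rank $O(t/\varepsilon)$ (Corollary 7.2) |

**Joint selection.** A fold corrects imbalance between coordinates, and reflectors correct imbalance along a few arbitrary directions. The two interact, because one dominant direction can distort the statistic of every coordinate it touches. The rank constraint is nonconvex. The usual norm penalties charge a correction by its size, and the useful corrections here can be arbitrarily large.

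We penalize the logarithm of the correction and prove that every stationary point is nearly globally optimal. The proof examines a competitor only through its resolvent. A rank-one correction changes the resolvent by at most one in nuclear norm, whatever its size.

**Arithmetic cost.** The same certificate is valid against all gauges. Combined with a count of the resolvents available to a small circuit, it gives a cost–error law (Corollary 5.3). On a randomly oriented pair, about $tK$ operations per vector achieve leading error of order
$$\frac cK\big(\|AB\|_*+\tau_t(A)\,\tau_t(B)\big)^2 .$$
No linear circuit does better, apart from one factor $\log K$ in the cost and one in the error.

**Scope.** Product errors refer to per-vector scaling with non-overloading subtractive dither. Our gauge uses a constant factor more rank than its competitor. Running times count real arithmetic and symmetric eigendecompositions. We report no experiments. All proofs are in Appendix A.

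## 2 Related Work

**Folds, rotations, and balancing.** SmoothQuant uses a fold (Xiao et al., 2023), QuaRot uses a Hadamard rotation (Ashkboos et al., 2024), and FlatQuant learns Kronecker factors (Sun et al., 2025). Jokar (2026) surveys the area. Balancing two Gram matrices to minimize roundoff noise goes back to Mullis and Roberts (1976). Dense or blockwise balancing followed by a rotation appears in Chen et al. (2025), Toftrup et al. (2026), and Sao et al. (2026b). We take the reduction to gauge energy from this line of work. SVDQuant first smooths and then removes a low-rank term (Li et al., 2025). We choose the two stages together and certify the result.

**Structured preconditioning.** Van der Sluis (1969) bounds the suboptimality of diagonal equilibration. Semidefinite programming finds optimal diagonal preconditioners (Qu et al., 2022; Jambulapati et al., 2023). Low-rank corrections to a fixed base can be computed by sketching (Frangella et al., 2023). To our knowledge, no earlier polynomial-time method has a dimension-free and condition-free guarantee for choosing both parts.

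**Rank relaxations.** Trace minimization recovers an exact diagonal-plus-low-rank decomposition under an incoherence condition (Saunderson et al., 2012). Greedy rank bounds depend on a restricted condition number or on the norm of the competitor (Shalev-Shwartz et al., 2011). Our penalty resembles the log-determinant heuristic of Fazel et al. (2003), and our iteration is geodesic gradient descent as used for scaling problems (Bürgisser et al., 2019). The new ingredient is the resolvent certificate of Section 4.3.

## 3 The Gauge-Cost Model

### 3.1 Product error and gauge energy

Quantize each row of $AT$ and each column of $T^{-1}B$ with its own range. Let $R_A$ and $R_B$ be the sums of the squared $\ell_\infty$ norms of these rows and columns. For signed $b$-bit subtractive dither, put $c=1/(12(2^{b-1}-1)^2)$. The product-error identity of Sao et al. (2026a) gives
$$\mathcal E(T)=\underbrace{c\big(R_A\|T^{-1}B\|_F^2+R_B\|AT\|_F^2\big)}_{\mathcal E_{\rm lead}(T)}+Kc^2R_AR_B .$$

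For a *metric* $P\succ0$, define the *gauge energy* in the Schatten $p$-norm by
$$\Psi_p(P)=\|APA^\top\|_{S_p}\,\|B^\top P^{-1}B\|_{S_p}.$$
It is invariant under $P\mapsto\theta P$ for $\theta>0$. Quantization uses $p=1$, for which $\Psi_1(TT^\top)=\|AT\|_F^2\|T^{-1}B\|_F^2$. The following standard reduction separates the choice of the metric from the final rotation.

**Proposition 3.1 (Energy controls error).** *Let $\Psi=\Psi_1(TT^\top)$ and $\eta=2\log(2K)+3$.*

1. *For every orthogonal $U$, we have $\mathcal E_{\rm lead}(TU)\ge2c\Psi/K$ and $\mathcal E(TU)\ge(2c+c^2)\Psi/K$.*
2. *For a randomized Hadamard $U$, we have $\mathbb E\,\mathcal E_{\rm lead}(TU)\le2c\eta\Psi/K$ and $\mathbb E\,\mathcal E(TU)\le(2c\eta+c^2\eta^2)\Psi/K$.*
3. *For Haar $U$, we have $\mathbb E\,\mathcal E_{\rm lead}(TU)=2c\eta_K\Psi/K$, where $\eta_K$ depends only on $K$.*

We also use the dense optimum, which holds for all factors (Sao et al., 2026b, Lemma 5.1):
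$$\inf_{T\in\mathrm{GL}(K)}\|AT\|_F\|T^{-1}B\|_F=\|AB\|_* .\tag{1}$$

### 3.2 Base algebras and correction rank

A *base algebra* $\mathcal A$ is a subalgebra of $\mathbb R^{K\times K}$ that contains $I$ and is closed under transposition. It contains the inverses of its invertible elements and all functions of its symmetric elements. Examples are the scalar matrices, the diagonal matrices, and the block-diagonal matrices on fixed slices, with or without repeated blocks. Define
$$\mathcal P_t=\{P\succ0:\ \operatorname{rank}(P-D)\le t\text{ for some }D\in\mathcal A,\ D\succ0\},\qquad \mathrm{OPT}_t=\inf_{P\in\mathcal P_t}\Psi_p(P).$$
The correction rank $t$ measures the reflector budget.

**Proposition 3.2 (Rank and reflectors).** *Every $P\in\mathcal P_t$ is the metric of a gauge $SQ\Lambda$, where $S\in\mathcal A$, $Q$ is a product of at most $t$ reflectors, and $\Lambda$ is a fold that changes at most $t$ coordinates.*

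*Conversely, multiply $t$ reflectors and any number of invertible elements of $\mathcal A$ in any order, and then multiply on the right by any orthogonal matrix. The metric of the resulting gauge lies in $\mathcal P_{2t}$.*

With a diagonal base and a final Hadamard rotation, both $SQ\Lambda U$ and its inverse cost $O(K(t+\log K))$ operations per vector. The gauge is shared by all outputs, so one quantized copy of each factor suffices.

## 4 Joint Selection of Folds and Reflectors

### 4.1 Sequential selection can lose an unbounded factor

> **Rank-one counterexample.** Let $K\ge4$ be even, let $v$ be the indicator vector of the first $K/2$ coordinates, and put $M=I+\lambda vv^\top$ with $\lambda>0$. Take $A=M^{1/2}$ and $B=M^{-1/2}$. The metric $M^{-1}\in\mathcal P_1$ has $\Psi_1=K^2$, which is the dense optimum.
>
> By Cauchy–Schwarz, the best diagonal metric has entries proportional to $\sqrt{(M^{-1})_{kk}/M_{kk}}$. These equal some $d\le\lambda^{-1/2}$ on the first half and $1$ on the second. After this fold, the Gram matrix of $A$ has eigenvalue $1$ at least $K/2$ times, and that of $B$ has eigenvalue $1/d$ at least $K/2-1$ times.
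>
> By inequality (7) in Appendix A, every later correction of rank $r<K/2-1$ leaves
> $$\Psi_1\ge\sqrt\lambda\,(K/2-1-r)^2 .$$
> The fold has spread a rank-one imbalance over half of the space.

### 4.2 A logarithmic penalty

Fix an integer $r\ge1$, an integer $p\ge1$, and $0<\delta\le1/20$. Let $w(z)=\sin(\pi z/2\delta)$ for $|z|\le\delta$ and $w(z)=\operatorname{sign}z$ otherwise. Then $\rho(z)=\int_0^zw$ is a smoothed absolute value, with $\rho(z)\ge\max(0,|z|-\delta)$.

A *state* is a pair $(S,Z)$ with $S\in\mathcal A$ invertible and $Z$ symmetric. It represents the gauge $T=Se^{Z/2}$ and the metric $P=Se^ZS^\top$. We descend on
$$J(S,Z)=\frac r2\log\Psi_p(Se^ZS^\top)+\operatorname{tr}\rho(Z).\tag{2}$$

Let $G=T^\top A^\top AT$ and $H=T^{-1}BB^\top T^{-\top}$ be the transformed Gram matrices. Define
$$\hat G=\frac{G^p}{\operatorname{tr}G^p},\qquad\hat H=\frac{H^p}{\operatorname{tr}H^p},\qquad W=w(Z),\qquad E=\frac r2(\hat G-\hat H)+W .\tag{3}$$
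The matrices $\hat G$ and $\hat H$ are unit-trace energy profiles. The gradients of $J$ with respect to the gauge and the base are $E$ and $-\Pi_{\mathcal A}W$.

**Algorithm 1.** Set $L=rp+1+2/\delta$ and $\zeta=\delta/(2\sqrt K)$. Start from $(S,Z)=(I,0)$ and repeat the following.

1. If $\|E\|_F>\zeta$, put $X=-E/L$ and set $Z\leftarrow\log(e^{Z/2}e^Xe^{Z/2})$.
2. Otherwise, if $\|\Pi_{\mathcal A}W\|_F>\zeta$, put $Y=\Pi_{\mathcal A}W/L$ and set $S\leftarrow Se^{Y/2}$ and $Z\leftarrow\log(e^{-Y/2}e^Ze^{-Y/2})$.
3. Otherwise, form $Z_r$ by zeroing all but the $r$ eigenvalues of $Z$ of largest modulus. Return $P_r=Se^{Z_r}S^\top$.

Step 2 leaves the metric unchanged. It moves structure from the correction into the base.

**Theorem 4.1 (Instance-wise approximation).** *Let $\mathcal A$ be any base algebra, let $r,p\ge1$ be integers, and let $0<\varepsilon\le1$. Suppose $\mathrm{OPT}_r>0$, and put $\Gamma=\Psi_p(I)/\mathrm{OPT}_r$. With $\delta=\varepsilon/20$, Algorithm 1 stops after*
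$$O\big(Kr(rp+\varepsilon^{-1})\,\varepsilon^{-2}(1+\log\Gamma)\big)$$
*iterations. It returns $P_r\in\mathcal P_r$ such that, for every integer $0\le t<r/2$,*
$$\Psi_p(P_r)\le(1+\varepsilon)\Big(\frac{r+2t}{r-2t}\Big)^2\,\mathrm{OPT}_t .\tag{4}$$
*For $K\ge2$, running the algorithm with $p=\lceil6\log K/\varepsilon\rceil$ and accuracy $\varepsilon/3$ gives (4) for $\Psi_\infty$.*

If $AB\ne0$, the hypothesis holds and $\Gamma\le(\|A\|_F\|B\|_F/\|AB\|_{\rm op})^2$. Conditioning thus enters only through a logarithm in the running time. The algorithm reads only $A^\top A$ and $BB^\top$. Each iteration uses one projection and a constant number of $K\times K$ products and eigendecompositions.

### 4.3 The resolvent certificate

To lower the energy, a competing metric must contract where $\hat G$ is heavy and expand where $\hat H$ is heavy. The resolvent $F(X)=(I+X)^{-1}$ is a soft indicator of the directions that $X$ contracts. A good competitor therefore supplies a test that distinguishes the two profiles.

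This test lives in the coordinates of the gauge $T$, whereas the competitor has simple structure only in the coordinates of the base $S$. The next lemma shows that passing between the two has a favorable sign, even though the matrices do not commute.

**Lemma 4.2 (Resolvent monotonicity).** *Let $Z$ be symmetric and let $W=w(Z)$, where $w$ is nondecreasing and $w(0)=0$. For every $X\succ0$,*
$$\operatorname{tr}\big[W\,F(e^{-Z/2}Xe^{-Z/2})\big]\ge\operatorname{tr}\big[W\,F(X)\big].$$

**Lemma 4.3 (Certificate).** *Let $A,B\ne0$, let $(S,Z)$ be any state with metric $P$, and let $P'\succ0$ be arbitrary. Suppose $0\le\gamma<1$ and*
$$\|E\|_*-\operatorname{tr}\big[W\,F(\theta S^{-1}P'S^{-\top})\big]\le\frac{r\gamma}2\qquad\text{for all }\theta>0.\tag{5}$$
*Then*
$$\Psi_p(P')\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\Psi_p(P).$$

At a stationary point, $E=0$ and $W$ is orthogonal to $\mathcal A$. For $P'\in\mathcal P_t$, the resolvent in (5) is within nuclear distance $t$ of $\mathcal A$, so $\gamma=2t/r$ is admissible. The equation $E=0$ also gives $\|W\|_*\le r$, which bounds the rank that we use.

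**Corollary 4.4 (Product error).** *Let $K$ be a power of two and $AB\ne0$. Let $T$ implement the output of Theorem 4.1 with $p=1$, and let $U$ be a randomized Hadamard matrix. Let $T'$ be any product of invertible base elements and $t<r/4$ reflectors. For every orthogonal $U'$,*
$$\mathbb E\,\mathcal E_{\rm lead}(TU)\le\eta\,(1+\varepsilon)\Big(\frac{r+4t}{r-4t}\Big)^2\mathcal E_{\rm lead}(T'U').$$
*If $U$ and $U'$ are both Haar, the inequality holds between expectations, for every $K$, without the factor $\eta$.*

The competing rotation $U'$ may be dense and may depend on the data.

## 5 Reflectors versus Other Fast Gauges

### 5.1 A spectral formula for the optimum

Theorem 4.1 computes a nearly optimal gauge. The optimal value has a simple description up to constants.

**Proposition 5.1 (Floor plus tails).** *Let $p=1$ and $\Theta_t=\inf_S\tau_t(AS)\,\tau_t(S^{-1}B)$, where $S$ ranges over the invertible elements of $\mathcal A$. Then*
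$$\mathrm{OPT}_t\ge\max\{\|AB\|_*,\Theta_t\}^2,\qquad\mathrm{OPT}_{2t}\le(\|AB\|_*+2\Theta_t)^2 .$$

For the scalar base, $\Theta_t=\tau_t(A)\tau_t(B)$. We write $\mathrm{OPT}^{\rm sc}_t$ for the optimum with this base and $p=1$.

### 5.2 A lower bound for every small family

An *$s$-parameter family* is a union of at most $K^{3s}$ images of polynomial maps $\mathbb R^s\to\mathbb R^{K\times K}$ of degree at most $K^2$. The parameters are arbitrary reals, and the union accounts for discrete choices such as permutations and wiring.

For a rotation $O$ and an invertible diagonal $D$, consider the pair
$$(AOD,\ D^{-1}O^\top B).\tag{6}$$
It has the same product as $(A,B)$. The rotation makes the latent directions generic, and $D$ adds arbitrary channel outliers. A gauge $T$ applied to (6) has energy $\Psi_1(ODTT^\top DO^\top)$. One fold and a rank-$r$ correction approach $\mathrm{OPT}^{\rm sc}_r$ on this pair, for every $O$ and $D$.

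**Theorem 5.2 (Reflectors match all small families).** *There is an absolute constant $C_0$ with the following property. Fix $A$, $B$, an integer $1\le r\le K$, and an $s$-parameter family with $s\ge K\ge3$. Draw $O$ from Haar measure on $\mathrm{SO}(K)$. With probability at least $1-K^{-s}$, every invertible diagonal $D$ and every invertible $T$ in the family satisfy*
$$\Psi_1(ODTT^\top DO^\top)\ge\Big(1-C_0\sqrt{\frac{s\log K}{Kr}}\Big)\mathrm{OPT}^{\rm sc}_r .$$

The competitor is chosen after seeing $O$, and the spectra of $A$ and $B$ are arbitrary. For example, a Kronecker product of two $\sqrt K\times\sqrt K$ matrices has $2K$ parameters and takes order $K^{3/2}$ operations to apply directly. On the pair (6), $O(\varepsilon^{-2}\log K)$ reflectors match the best such gauge within $1+\varepsilon$.

A *linear circuit* computes $x\mapsto xT$ by gates $\alpha u+\beta v$, where $u,v$ are inputs or earlier gates and $\alpha,\beta$ are arbitrary reals.

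**Corollary 5.3 (Cost–error law).** *There is an absolute constant $C_1$ with the following property. Let $K\ge4$ be a power of two and let $g\ge C_1K\log K$. Put*
$$N_t=\|AB\|_*+\tau_t(A)\tau_t(B),\qquad t_-=\Big\lfloor\frac g{C_1K}\Big\rfloor,\qquad t_+=\Big\lceil\frac{C_1g\log K}K\Big\rceil .$$
*Let $\mathcal E_g$ be the infimal leading error of the pair (6) over gauges computed by $g$ gates. With probability at least $1-K^{-2g}$ over $O$, for every $D$,*
$$\frac c{4K}N_{t_+}^2\le\mathcal E_g\le\frac{8c\eta}KN_{t_-}^2 .$$

### 5.3 Reflectors without a final rotation

Sao et al. (2026a) consider the objective $\mathrm{Obj}(U)=R_A+\mu R_B$ for orthogonal $U$, where $\mu=\|A\|_F^2/\|B\|_F^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A+\mu BB^\top$. With $2t$ reflectors, they obtain $K^{-1}\sum_{\ell\le t}\lambda_\ell$, times a logarithm, plus a constant multiple of $\sum_{\ell>t}\lambda_\ell$. An elementary argument supplies the matching spectral lower bound.

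**Proposition 5.4 (Head/tail lower bound).** *For every nonzero spectrum $\lambda_1\ge\dots\ge\lambda_K\ge0$, there is a pair with that spectrum on which every product $U$ of $r$ reflectors satisfies*
$$\mathrm{Obj}(U)\ge\max\Big\{\frac1K\sum_\ell\lambda_\ell,\ \frac14\sum_{\ell>4r}\lambda_\ell\Big\}.$$

The tail term cannot hold for every pair, because a pair with the same spectrum may already be flat.

## 6 Discussion

### 6.1 What the two lower bounds cover

Theorem 4.1 covers all inputs and a specified class of competitors. Theorem 5.2 covers all small families and almost all orientations. The second result needs some restriction on the input, since a pair built from a Kronecker transform is best served by that transform. Chains that place a full rotation between two folds are covered only by Theorem 5.2.

### 6.2 Remaining losses

We do not obtain a guarantee at equal rank: (4) requires $r>2t$. The factor $\eta$ remains when the competitor may learn its final rotation. The iteration bound is polynomial but has not been optimized. Our product-error statements do not extend automatically to round-to-nearest.

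## 7 Extensions

**High-precision low-rank branches.** Write $AS=A_r+A_{\rm res}$ and $S^{-1}B=B_r+B_{\rm res}$, using best rank-$r$ approximations. Then $AB-A_{\rm res}B_{\rm res}$ has rank at most $2r$ and can be computed in high precision. Only the residual product is quantized, and its energy is $\tau_r(AS)^2\tau_r(S^{-1}B)^2$. The best smoothing matrix for this design can be approximated in the same way.

**Corollary 7.1 (Smoothing for a low-rank branch).** *Suppose $\Theta_r>0$. One run of Algorithm 1 in dimension $2K$ finds an invertible $S\in\mathcal A$ such that, for all $t<r/4$,*
$$\tau_r(AS)\,\tau_r(S^{-1}B)\le(1+\varepsilon)\frac{r+4t}{r-4t}\,\Theta_t .$$

**Linear systems.** For positive definite $M$ and $P$, let $\kappa(P^{-1}M)$ be the ratio of the extreme eigenvalues of $P^{-1}M$.

**Corollary 7.2 (Diagonal-plus-low-rank preconditioning).** *Let $\mathcal A$ be diagonal or block diagonal. Given $M\succ0$ and $1\le r\le K$, one can compute $P\in\mathcal P_r$ in time polynomial in $K$, $1/\varepsilon$, and $\log\kappa(M)$ such that, for all $t<r/2$,*
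$$\kappa(P^{-1}M)\le(1+\varepsilon)\Big(\frac{r+2t}{r-2t}\Big)^2\inf_{P'\in\mathcal P_t}\kappa(P'^{-1}M).$$

For example, rank $6t$ comes within a factor $4(1+\varepsilon)$ of the best diagonal-plus-rank-$t$ preconditioner.

**Open problems.** It remains to decide whether a constant ratio is possible at $r=t$, and whether Theorem 4.1 extends to a Kronecker base, whose resolvents leave the family. Gauges shared by several unrelated products are also outside the present argument.

## 8 Conclusion

A fold and a few reflectors can be chosen together with a guarantee on every input. One certificate proves this guarantee and shows that, on randomly oriented pairs, other fast structures offer no advantage beyond logarithmic factors. The same argument gives near-optimal diagonal-plus-low-rank preconditioners for linear systems.

## Appendix A: Proofs

**Proposition 3.1 (energy controls error).** The first part follows from $\|z\|_\infty^2\ge\|z\|_2^2/K$.

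For the second part, let $z$ be a unit row vector. Hoeffding's inequality and a union bound give $\Pr(K\|zU\|_\infty^2>y)\le2Ke^{-y/2}$. Thus $K\|zU\|_\infty^2$ is stochastically dominated by $2\log(2K)+2\xi$, with $\xi$ standard exponential, and its $L^2$ norm is at most $\eta$. Minkowski's inequality gives $\|R_A\|_{L^2}\le\eta\|AT\|_F^2/K$, and likewise for $R_B$. This bounds the leading terms, and Cauchy–Schwarz bounds $\mathbb E R_AR_B$.

For Haar $U$, the value $\eta_K=\mathbb E\,K\|zU\|_\infty^2$ is the same for every unit $z$. ∎

**Proposition 3.2 (rank and reflectors).** Put $S=D^{1/2}$. Then $S^{-1}PS^{-1}=I+\sum_{i\le t}(\lambda_i^2-1)v_iv_i^\top$ with orthonormal $v_i$ and $\lambda_i>0$. Householder QR gives a product $Q$ of at most $t$ reflectors with $Qe_i=\pm v_i$. Take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_t,1,\dots,1)$.

Conversely, induction on the number of factors shows that the gauge equals $(S+N)U$, with $S\in\mathcal A$ invertible and $\operatorname{rank}N\le t$. Its metric differs from $SS^\top$ by $N(S+N)^\top+SN^\top$, which has rank at most $2t$. ∎

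**Lemma 4.2 (resolvent monotonicity).** Let $X_s=e^{-sZ/2}Xe^{-sZ/2}$ and $F=F(X_s)$. We have $\dot X_s=-(ZX_s+X_sZ)/2$ and $X_sF=FX_s=I-F$. Hence
$$\dot F=-F\dot X_sF=\tfrac12\big(FZ(I-F)+(I-F)ZF\big).$$
Work in an eigenbasis of $Z$, with eigenvalues $z_i$, and put $w_i=w(z_i)$. Then
$$\begin{aligned}\operatorname{tr}(W\dot F)&=\sum_iw_iz_iF_{ii}-\sum_{i,j}w_iz_jF_{ij}^2\\&=\sum_iw_iz_i(F-F^2)_{ii}+\frac12\sum_{i,j}(w_i-w_j)(z_i-z_j)F_{ij}^2 .\end{aligned}$$
(This is the familiar covariance formula for a determinantal process with kernel $F$.) Every term is nonnegative, because $0\preceq F\preceq I$, $w$ is nondecreasing, and $w(0)=0$. Integrate over $0\le s\le1$. ∎

**Lemma 4.3 (certificate).** For $\theta>0$, put
$$X=\theta\,T^{-1}P'T^{-\top}=e^{-Z/2}\big(\theta S^{-1}P'S^{-\top}\big)e^{-Z/2}.$$
The matrices $\theta AP'A^\top$ and $G^{1/2}XG^{1/2}$ have the same nonzero eigenvalues. Hölder's inequality, applied against $G^{p-1}$, gives
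$$\|G^{1/2}XG^{1/2}\|_{S_p}\ge\frac{\operatorname{tr}(G^pX)}{\|G\|_{S_p}^{p-1}}=\|G\|_{S_p}\operatorname{tr}(\hat GX).$$
The same argument applies to $H$ and $X^{-1}$. Therefore
$$\Psi_p(P')\ge\Psi_p(P)\operatorname{tr}(\hat GX)\operatorname{tr}(\hat HX^{-1}).$$

Define $\alpha=\operatorname{tr}[\hat G(I-F(X))]$ and $\beta=\operatorname{tr}[\hat HF(X)]$. In an eigenbasis of $X$, the diagonals of $\hat G$ and $\hat H$ are probability vectors. The convex function $u\mapsto u/(1-u)$ sends $x/(1+x)$ to $x$ and $1/(1+x)$ to $1/x$. Jensen's inequality thus gives
$$\operatorname{tr}(\hat GX)\ge\frac\alpha{1-\alpha},\qquad\operatorname{tr}(\hat HX^{-1})\ge\frac\beta{1-\beta}.$$

As $\theta$ runs from $0$ to $\infty$, $\alpha$ moves continuously from $0$ to $1$ and $\beta$ from $1$ to $0$. Choose $\theta$ with $\alpha=\beta$. By (3),
$$2\alpha=1-\operatorname{tr}[(\hat G-\hat H)F(X)]=1-\frac2r\big(\operatorname{tr}[EF(X)]-\operatorname{tr}[WF(X)]\big).$$
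We have $\operatorname{tr}[EF(X)]\le\|E\|_*$. Lemma 4.2 and (5) then yield $2\alpha\ge1-\gamma$. Hence $\alpha/(1-\alpha)\ge(1-\gamma)/(1+\gamma)$. ∎

**Theorem 4.1 (instance-wise approximation).**

*Derivatives.* Let $N\succeq0$ be nonzero, let $X$ be symmetric, and put $N_s=e^{sX/2}Ne^{sX/2}$. In an eigenbasis of $N_s$, with eigenvalues $n_i$, we have $(\dot N_s)_{ij}=(n_i+n_j)X_{ij}/2$. For a $C^1$ function $u$, the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$\frac d{ds}\operatorname{tr}[u(N_s)X]=\sum_{i,j}a_{ij}X_{ij}^2,\qquad a_{ij}=\frac{u(n_i)-u(n_j)}{n_i-n_j}\cdot\frac{n_i+n_j}2 .$$
The quotient is read as $u'(n_i)$ when $n_i=n_j$.

First consider $f(s)=\log\|N_s\|_{S_p}$, for which $f'(s)=\operatorname{tr}(N_s^pX)/\operatorname{tr}N_s^p$. With $u(x)=x^p$ we have $a_{ij}\le p\max(n_i,n_j)^p\le p\operatorname{tr}N_s^p$. Hence
$$f''\le p\|X\|_F^2-p(f')^2\le p\|X\|_F^2 .$$

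Next let $N\succ0$ and $h(s)=\operatorname{tr}\rho(\log N_s)$, for which $h'(s)=\operatorname{tr}[w(\log N_s)X]$. For $n_i>n_j$,
$$\frac{n_i+n_j}{2(n_i-n_j)}=\frac12+\frac1{n_i/n_j-1}\le\frac12+\frac1{\log(n_i/n_j)} .$$
The function $w$ is $C^1$, with $|w|\le1$ and $0\le w'\le2/\delta$. Thus $u=w\circ\log$ has $a_{ij}\le1+2/\delta$, and $h''\le(1+2/\delta)\|X\|_F^2$.

*Descent.* Along the path $T\mapsto Te^{sX/2}$ with $S$ fixed, the Gram matrices become $e^{sX/2}Ge^{sX/2}$ and $e^{-sX/2}He^{-sX/2}$. The new correction $e^{Z/2}e^{sX}e^{Z/2}$ has the same eigenvalues as $e^{sX/2}e^Ze^{sX/2}$. So $J$ has derivative $\operatorname{tr}(EX)$ at $s=0$, and its second derivative is everywhere at most $L\|X\|_F^2$.

Along the path $S\mapsto Se^{sY/2}$ with $P$ fixed, only the penalty changes. Here $Y$ is a symmetric element of $\mathcal A$, so the base stays in $\mathcal A$. The derivative at zero is $-\operatorname{tr}(WY)$, and the second derivative is at most $L\|Y\|_F^2$.

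Each execution of Step 1 or Step 2 therefore lowers $J$ by at least $\zeta^2/(2L)$.

*Termination.* In any state, let $z_*$ be the $(r+1)$-st largest modulus of an eigenvalue of $Z$, with $z_*=0$ if $r\ge K$. The truncated metric $P_r$ lies in $\mathcal P_r$ and satisfies $e^{-z_*}P\preceq P_r\preceq e^{z_*}P$. Hence
$$\mathrm{OPT}_r\le\Psi_p(P_r)\le e^{2z_*}\Psi_p(P).$$
Also $\operatorname{tr}\rho(Z)\ge r(z_*-\delta)$. Together these give $J\ge\frac r2\log\mathrm{OPT}_r-r\delta$. Initially $J=\frac r2\log\Psi_p(I)$. The number of descent steps is thus at most $8KLr(\frac12\log\Gamma+\delta)/\delta^2$.

*Rank.* At termination, $\|E\|_*\le\delta/2$ and $\|\Pi_{\mathcal A}W\|_*\le\delta/2$. By (3),
$$\|W\|_*\le\frac r2\big(\|\hat G\|_*+\|\hat H\|_*\big)+\frac\delta2<r+1 .$$
Every eigenvalue of $Z$ of modulus at least $\delta$ contributes $1$ to $\|W\|_*$. There are therefore at most $r$ of them. Thus $z_*<\delta$ and $\Psi_p(P_r)\le e^{2\delta}\Psi_p(P)$.

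*Comparison.* Let $P'\in\mathcal P_t$ have base $D'$, and let $\theta>0$. Put
$$F_1=F(\theta S^{-1}P'S^{-\top}),\qquad F_0=F(\theta S^{-1}D'S^{-\top}).$$
Since $F_0\in\mathcal A$ and $0\preceq F_0\preceq I$, we have $|\operatorname{tr}(WF_0)|=|\operatorname{tr}((\Pi_{\mathcal A}W)F_0)|\le\delta/2$. The resolvent identity gives
$$F_1-F_0=-\theta F_1S^{-1}(P'-D')S^{-\top}F_0 ,$$
which has rank at most $t$. Its operator norm is at most $1$, because $0\preceq F_0,F_1\preceq I$. Since $\|W\|_{\rm op}\le1$, we get $|\operatorname{tr}[W(F_1-F_0)]|\le t$.

Hence (5) holds with $\gamma=2(t+\delta)/r<1$. Lemma 4.3 and $r\pm2t\ge1$ give
$$\frac{\Psi_p(P_r)}{\Psi_p(P')}\le e^{2\delta}\Big(\frac{r+2t+2\delta}{r-2t-2\delta}\Big)^2\le e^{2\delta}\Big(\frac{1+2\delta}{1-2\delta}\Big)^2\Big(\frac{r+2t}{r-2t}\Big)^2 .$$
For $\delta=\varepsilon/20$, the prefactor is at most $e^{11\delta}\le1+\varepsilon$. Taking the infimum over $P'$ proves (4).

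Finally, $\Psi_\infty\le\Psi_p\le K^{2/p}\Psi_\infty$, since both matrices in the definition have rank at most $K$. The last assertion follows from $(1+\varepsilon/3)e^{\varepsilon/3}\le1+\varepsilon$. ∎

**Corollary 4.4 (product error).** By Proposition 3.2, the metric of $T'U'$ lies in $\mathcal P_{2t}$. Apply (4) with $2t$ in place of $t$, and then Proposition 3.1. ∎

**Proposition 5.1 (floor plus tails).** Suppose $\operatorname{rank}(P-SS^\top)\le t$. The matrix $X=S^{-1}PS^{-\top}$ has eigenvalue $1$ on a subspace of codimension at most $t$. If $\Pi$ projects onto that subspace, then $X\succeq\Pi$ and $X^{-1}\succeq\Pi$. Therefore
$$\Psi_1(P)\ge\|AS\Pi\|_F^2\,\|\Pi S^{-1}B\|_F^2\ge\tau_t(AS)^2\,\tau_t(S^{-1}B)^2 .\tag{7}$$
Together with (1), this proves the lower bound.

For the upper bound, fix $S$ and write $A'=AS$ and $B'=S^{-1}B$. Let $V$ be spanned by $t$ leading right singular vectors of $A'$ and $t$ leading left singular vectors of $B'$, and let $\Pi_V$ project onto it. Then
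$$a:=\|A'(I-\Pi_V)\|_F\le\tau_t(A'),\qquad b:=\|(I-\Pi_V)B'\|_F\le\tau_t(B').$$
For $T_V\in\mathrm{GL}(V)$ and $\theta>0$, the gauge $S(T_V\oplus\theta I)$ has its metric in $\mathcal P_{2t}$. By the arithmetic–geometric mean inequality,
$$\sqrt{\Psi_1}\le\tfrac12\big(\|A'\Pi_VT_V\|_F^2+\|T_V^{-1}\Pi_VB'\|_F^2\big)+\tfrac12\big(\theta^2a^2+\theta^{-2}b^2\big).$$
Apply (1) on $V$, rescaling $T_V$ to equalize the first two terms. The infimum of the right side is $\|A'\Pi_VB'\|_*+ab$. Finally, $A'\Pi_VB'=AB-A'(I-\Pi_V)B'$ has nuclear norm at most $\|AB\|_*+ab$. ∎

**Theorem 5.2 (reflectors match all small families).** We use two standard facts.

- *Sign patterns.* For $M\ge d\ge2$, any $M$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(50\Delta M/d)^d$ sign patterns in $\{-,0,+\}^M$ (Matoušek, 2002, Theorem 6.2.1).
- *Concentration.* For $K\ge3$, a function $f$ on $\mathrm{SO}(K)$ that is $\ell$-Lipschitz in the Frobenius norm satisfies $\Pr(f\le\mathbb Ef-x)\le e^{-c_0Kx^2/\ell^2}$, with $c_0>0$ absolute (Meckes, 2019, Theorem 5.17).

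We may assume $s\le K^2$ and $\mathrm{OPT}_r^{\rm sc}>0$, since otherwise the claim is trivial for $C_0\ge1$. Run Algorithm 1 on $(A,B)$ with the scalar base, $p=1$, and $\delta=1/(20r)$. The final state does not depend on $O$. By the proof of Theorem 4.1, it satisfies
$$\|E\|_*\le\frac\delta2,\qquad|\operatorname{tr}W|\le\frac\delta2,\qquad\|W\|_F^2\le\|W\|_*\le\min(2r,K),\qquad\Psi_1(P)\ge e^{-2\delta}\mathrm{OPT}_r^{\rm sc}.$$

Let $\mathcal F$ be the set of matrices $F(DTT^\top D)$, with $D$ diagonal and $T$ in the family. Since $S$ is scalar, both $S$ and $\theta$ can be absorbed into $D$. Every resolvent appearing in (5) therefore has the form $OFO^\top$ with $F\in\mathcal F$.

*A net.* Fix one of the polynomial maps. Each entry of $F$ lies in $[-1,1]$. It is a cofactor of $I+DTT^\top D$ divided by the determinant, which is positive. Both are polynomials of degree at most $4K^3$ in $s+K\le2s$ variables.

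Form the polynomials $\text{cofactor}-y\cdot\text{determinant}$ for all entries and all $y\in K^{-2}\mathbb Z\cap[-1,1]$. There are $K^2(2K^2+1)$ of them, and they realize $K^{O(s)}$ sign patterns. Two matrices with the same pattern differ by at most $K^{-2}$ in each entry, hence by at most $1/K$ in operator norm. Taking the union over the maps gives a $1/K$-net $\mathcal N\subseteq\mathcal F$ of size $K^{O(s)}$.

*Concentration.* For $F\in\mathcal N$, put $f(O)=\operatorname{tr}(WOFO^\top)$. Its mean is $\operatorname{tr}W\operatorname{tr}F/K\ge-\delta/2$. Since $\|F\|_{\rm op}\le1$, its Lipschitz constant is at most $2\|W\|_F\le2\sqrt{2r}$.

Take $x=C\sqrt{rs\log K/K}$ with $C$ a large absolute constant. By a union bound, with probability at least $1-K^{-s}$ we have $f(O)\ge-x-\delta/2$ for all $F\in\mathcal N$. Passing from $\mathcal N$ to $\mathcal F$ costs at most $\|W\|_*/K\le1$.

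*Conclusion.* On this event, (5) holds for every competitor with
$$\gamma=\frac{2(x+1+\delta)}r=O\Big(\sqrt{\frac{s\log K}{Kr}}\Big),$$
where we used $s\ge K$. If $\gamma<1$, Lemma 4.3 shows that every competitor has energy at least $(1-4\gamma-2\delta)\,\mathrm{OPT}_r^{\rm sc}$. If $\gamma\ge1$, the same bound holds trivially. ∎

**Corollary 5.3 (cost–error law).** If $t_+\ge K$, the lower bound follows from (1) and Proposition 3.1. Otherwise $K\le g\le K^2/2$ for large $C_1$.

A circuit with $g$ gates has $2g$ real parameters, and its matrix has degree at most $g$ in them. There are at most $(g+K)^{2g+K}\le K^{6g}$ choices of wiring and outputs. These circuits therefore form a $2g$-parameter family.

Apply Theorem 5.2 with $r=t_+$ and $C_1\ge8C_0^2$. By Proposition 5.1, every circuit has energy at least $\frac12\mathrm{OPT}^{\rm sc}_{t_+}\ge N_{t_+}^2/8$. Proposition 3.1 gives the lower bound.

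For the upper bound, undo $D$ with $K$ gates. The scalar-base class $\mathcal P_{2t_-}$ is invariant under conjugation by $O$, and its infimal energy is at most $4N_{t_-}^2$. By Proposition 3.2, any of its members, followed by a signed Hadamard transform, takes $O(K(t_-+\log K))$ gates. This is at most $g$ for large $C_1$. Some choice of signs attains the expectation bound of Proposition 3.1. ∎

**Proposition 5.4 (head/tail lower bound).** Take $A=B=\operatorname{diag}(\sqrt{\lambda_\ell/2})$. Then $\mu=1$ and
$$\mathrm{Obj}(U)=\sum_\ell\lambda_\ell\max_kU_{\ell k}^2\ge\frac1K\sum_\ell\lambda_\ell .$$
A product of $r$ reflectors fixes a subspace of codimension at most $r$, so $\sum_\ell(1-U_{\ell\ell})\le2r$. Each summand is nonnegative, so at most $4r$ diagonal entries are below $1/2$. Every other index contributes at least $\lambda_\ell/4$. ∎

**Corollary 7.1 (smoothing for a low-rank branch).** Apply Theorem 4.1 with $p=1$ to
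$$A'=\begin{bmatrix}A&A\end{bmatrix},\qquad B'=\begin{bmatrix}B\\-B\end{bmatrix},\qquad\mathcal A'=\{S\oplus S:S\in\mathcal A\}.$$
By (7), a metric within rank $r$ of $SS^\top\oplus SS^\top$ has energy at least $4\tau_r(AS)^2\tau_r(S^{-1}B)^2$. In particular, the doubled problem has $\mathrm{OPT}'_r\ge4\Theta_r^2>0$.

We next show that $\mathrm{OPT}'_{2t}\le4\Theta_t^2$. Fix $S$. Let $V_+$ consist of the vectors $(x,x)$ with $x$ in a leading $t$-dimensional right singular space of $AS$. Let $V_-$ consist of the vectors $(y,-y)$ with $y$ in a leading $t$-dimensional left singular space of $S^{-1}B$. These spaces are orthogonal. Moreover, $A'(S\oplus S)$ vanishes on $V_-$, and the columns of $(S\oplus S)^{-1}B'$ are orthogonal to $V_+$.

Follow $S\oplus S$ by the map that scales $V_+$ by $\theta$, scales $V_-$ by $1/\theta$, and fixes their orthogonal complement. As $\theta\to0$, the energy tends to $4\tau_t(AS)^2\tau_t(S^{-1}B)^2$.

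Combine these two bounds with (4), using $2t$ in place of $t$, and take square roots. ∎

**Corollary 7.2 (diagonal-plus-low-rank preconditioning).** Take $A=M^{-1/2}$ and $B=M^{1/2}$. Then
$$\Psi_\infty(P)=\lambda_{\max}(M^{-1}P)\,\lambda_{\max}(P^{-1}M)=\kappa(P^{-1}M).$$
For every $p$ we have $\mathrm{OPT}_r\ge1$ and $\Gamma\le K^2\kappa(M)$. Apply the last assertion of Theorem 4.1. ∎
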